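# Linear-Work Parallel Set Cover by Double Counting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Blelloch, Peng, and Tangwongsan that a ranked Maximal Nearly Independent Set (MaNIS) can be computed in linear work. Its core is one double count. If every element votes for its first set in a random order, then the sets that lose at most a $\delta$ fraction of their possible votes cover at least a $\delta$ fraction of the elements, weighted by degree, in expectation. This constant is optimal.

For a bipartite graph in adjacency-array form with $m$ edges and no isolated vertices, and for $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$, we obtain a ranked $(\varepsilon,\delta)$-MaNIS in $O(m/\delta)$ expected work and $O(\delta^{-1}\log^2 m)$ expected depth on an EREW PRAM. For weighted set cover of total size $M$ on $n$ elements and $0<\varepsilon<\frac12$, we obtain a $(1+\varepsilon)H_n$-approximation in $O(M/\varepsilon)$ expected work and $O(\varepsilon^{-2}\log^3 M)$ expected depth on a CRCW PRAM with unit-time arithmetic on costs.

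**Categories and Subject Descriptors:** F.2.2, Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Set cover, work efficiency, random order, double counting

## 1. INTRODUCTION

An instance of *set cover* consists of a universe $\mathcal U$ of $n$ elements and a family $\mathcal F$ of subsets with costs $c(S)$. The task is to cover $\mathcal U$ at minimum total cost. We write $\mathsf{opt}$ for this minimum and $M=\sum_{S\in\mathcal F}|S|$ for the input size. Repeatedly taking the set with the least cost per new element gives a cover of cost at most $H_n\cdot\mathsf{opt}$, where $H_n=1+\frac12+\cdots+\frac1n$ [Joh74, Chv79].

A parallel version of this rule must take many sets at once without paying for much overlap. Berger, Rompel, and Shor [BRS94] achieved this with ratio $(1+\varepsilon)H_n$. Rajagopalan and Vazirani [RV98] let elements vote for sets according to a random order, with ratio $2(1+\varepsilon)H_n$. Both work bounds exceed $M$ by polylogarithmic factors. Blelloch, Peng, and Tangwongsan [BPT11] (BPT) isolated the selection step as the MaNIS problem and proved that voting solves it in linear expected work. They deduced a linear-work $(1+\varepsilon)H_n$-approximation for set cover, along with several other applications.

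The difficulty is to show that one round of voting removes a constant fraction of the edges. BPT treat small and large sets separately. For a large set, they divide its elements by degree, prove two conditional probability estimates, and integrate over the set's random priority. This is the only earlier proof we know of, and the private MaNIS algorithm of Dhulipala and Li [DL24] is analyzed in the same way.

Later linear-work algorithms offer different guarantees. The simple sampling algorithm of Dhulipala, Dinitz, Łącki, and Mitrović [DDLM24] has a smaller depth bound, but it is for unit costs and its ratio holds in expectation. The deterministic algorithm of Ghaffari and Jiang [GJ26] is also for unit costs, and its ratio has an extra doubly logarithmic factor.

**Our Contributions:** We keep the voting algorithm and replace its analysis by a double count (Lemma 3.4). The proof has no cases and never compares two degrees. Its only probabilistic step is that a certain vertex is uniformly distributed. It raises the guaranteed fraction of edges removed by a round of BPT's algorithm from $\frac14\varepsilon^2(1-\varepsilon)$ to $3\varepsilon$, in the nontrivial range $\varepsilon<\frac14$. In the model of Section 2, we then prove the two principal theorems of [BPT11].

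— *Ranked MaNIS* (their Theorem 3.4). For $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$, we obtain $O(m/\delta)$ expected work and $O(\delta^{-1}\log^2m)$ expected depth on an EREW PRAM, where $m$ counts edges. Their statement is the case of fixed $\varepsilon$ and $\delta=3\varepsilon$.

— *Weighted set cover* (their Theorem 4.1). For $0<\varepsilon<\frac12$, we obtain $O(M/\varepsilon)$ expected work and $O(\varepsilon^{-2}\log^3M)$ expected depth on a CRCW PRAM. The ratio $(1+\varepsilon)H_n$ holds on every run.

The only outside tools are prefix sums and, for set cover, integer sorting.

## 2. PRELIMINARIES AND NOTATION

All graphs $G=(A\cup B,E)$ are simple and bipartite. We think of $A$ as the sets and $B$ as the elements. We write $N(v)$ for the neighborhood of $v$, $\deg(v)=|N(v)|$, and $N(X)=\bigcup_{v\in X}N(v)$, adding a subscript when the graph needs naming. Let $[k]=\{1,\dots,k\}$. In asymptotic bounds, logarithms are taken to be at least 1.

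Input graphs have no isolated vertices, so their size is $O(|E|)$. For MaNIS this loses nothing, since isolated vertices of $A$ go directly to the output and those of $B$ are ignored.

We use the exclusive-read exclusive-write (EREW) PRAM and the concurrent-read concurrent-write (CRCW) PRAM, in which an arbitrary one of several simultaneous writes succeeds. *Work* counts operations and *depth* counts parallel steps. Words have logarithmic length, and drawing a random word takes unit time. So does arithmetic on costs and parameters, including the rounded logarithm that assigns a set to its bucket, as in [BPT11].

Also following [BPT11], a graph is *packed* if its vertices and edges are stored in arrays and each vertex has an array of pointers to its edges. On such a graph, prefix sums [JaJ92] perform each of the following in linear work and logarithmic depth on an EREW PRAM:

- sending a value from every vertex to its edges;
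- computing at every vertex a sum or minimum over its edges;
- deleting marked vertices and repacking.

Section 4 uses one more primitive.

**Fact 2.1 (Integer sorting [RR89])** *On a CRCW PRAM, $k$ records with keys in $[k]$ can be sorted in $O(k)$ work and $O(\log k)$ depth with high probability.*

The same bounds hold in expectation, because a run can be cut off, checked, and repeated.

## 3. MANIS

A MaNIS is a selection in which each chosen set is mostly new when its turn comes, while each rejected set has lost a noticeable part of its elements.

**Definition 3.1 (Ranked MaNIS [BPT11])** *For $\varepsilon,\delta>0$, a set $J\subseteq A$ is a* ranked $(\varepsilon,\delta)$-MaNIS *if both of the following hold.*

1. Nearly independent. *Some ordering $s_1,\dots,s_k$ of $J$ satisfies, for every $i$,*
$$|N(s_i)\setminus N(\{s_1,\dots,s_{i-1}\})|\ge(1-\delta-\varepsilon)|N(s_i)|.$$
2. Maximal. *Every $a\in A\setminus J$ satisfies $|N(a)\setminus N(J)|<(1-\varepsilon)|N(a)|$.*

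The ordering need not be output. If $\varepsilon+\delta\ge1$, then $J=A$ is a solution, so we assume $\varepsilon+\delta<1$.

**Connection with previous work:** The algorithm below is BPT's version of the voting scheme of [RV98], with slightly different thresholds. Balancing a gain of $\deg(b)$ edges against a probability of order $1/\deg(b)$ is already part of their analyses. Our model for a proof without degree classes is the analysis of maximal independent set by Métivier, Robson, Saheb-Djahromi, and Zemmari [MRSZ11]. Conditioning on a prefix of a random order, so that the next item is uniform, is a standard device, used for example in adaptive sequencing [BaRS19]. What we believe to be new is the definition and the two counts of the *early edges* in Lemma 3.4.

### 3.1 Linear-Work Ranked MaNIS

**Theorem 3.2 (Ranked MaNIS)** *Let $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$. Given a packed bipartite graph without isolated vertices, a ranked $(\varepsilon,\delta)$-MaNIS can be computed on an EREW PRAM in $O(|E|/\delta)$ expected work and $O(\delta^{-1}\log^2|E|)$ expected depth.*

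We prove this in a form that also serves for set cover, in which each $a\in A$ comes with a *quota* $q(a)>0$.

**Theorem 3.3** *Let $G$ be as above, let $q$ be positive quotas, and let $0<\delta<1$. Algorithm 3.1 always returns a set $J\subseteq A$ that has an ordering $s_1,\dots,s_k$ with*

$$|N(s_i)\setminus N(\{s_1,\dots,s_{i-1}\})|\ge(1-\delta)\,q(s_i)\quad\text{for all } i,\tag{1}$$

$$|N(a)\setminus N(J)|<q(a)\quad\text{for all } a\in A.\tag{2}$$

*On an EREW PRAM, its expected depth is $O(\delta^{-1}\log^2|E|)$. Its expected work is $O(|E|+\mathbf E[Z]/\delta)$, where $Z\le|E|$ is the number of edges of $G$ incident to $N(J)$.*

Theorem 3.2 follows by taking $q(a)=(1-\varepsilon)|N(a)|$, since $(1-\delta)(1-\varepsilon)\ge1-\delta-\varepsilon$.

---

**Algorithm 3.1** $\texttt{Select}(G,q,\delta)$

Degrees and neighborhoods refer to the current graph. To *prune* is to delete every $a\in A$ with $\deg(a)<q(a)$, and then every isolated $b\in B$.

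Set $J=\emptyset$ and prune. While $A\ne\emptyset$, run the following round.

1. Give each $a\in A$ an independent uniform key of $\lceil2\log_2|A|\rceil$ bits. Order $A$ by key, breaking ties by index.
2. Each $b\in B$ *votes* for its first neighbor $\varphi(b)$ in this order.
3. Let $W$ consist of the $a\in A$ with at least $(1-\delta)\deg(a)$ votes. Add $W$ to $J$.
4. Delete $N(W)$ and prune.

Return $J$.

---

**Correctness:** The first vertex in the order always enters $W$, and every member of $W$ is then pruned with degree 0. So the algorithm terminates.

A vertex $b$ is deleted as soon as one of its neighbors enters $J$, and otherwise only when all its neighbors are gone. Thus, at each pruning, a remaining vertex $a$ has neighborhood $N_G(a)\setminus N_G(J)$. Every $a$ is eventually pruned, at which time (2) holds for it. It continues to hold as $J$ grows.

For (1), list $J$ by round, and within a round by the order of Step 1. A vertex that votes for $s_i$ has no neighbor chosen in an earlier round and no neighbor ahead of $s_i$ in this round. It therefore lies outside $N_G(\{s_1,\dots,s_{i-1}\})$. There are at least $(1-\delta)\deg(s_i)\ge(1-\delta)q(s_i)$ such vertices.

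**Running Time Analysis:** Both bounds come from the following lemma about a single round.

**Lemma 3.4** *Let $(A\cup B,E)$ have no isolated vertices and let $0<\delta<1$. Order $A$ uniformly at random, and define $\varphi$ and $W$ as in Steps 2 and 3. Then*

$$\mathbf E\Big[\sum_{b\in N(W)}\deg(b)\Big]\ge\delta|E|.$$

Picture the vertices of $A$ arriving one at a time, each taking all its untaken neighbors. Just before $b$ is taken, we ask which neighbors of $b$ would enter $W$ if they arrived next. Every $a$ qualifies for the first $\delta$ fraction of its own neighbors to be taken. On the other hand, all neighbors of $b$ are equally likely to be the one that does arrive next.

PROOF. For $b\in B$, let $P_b\subseteq A$ be the set of vertices that precede $\varphi(b)$. Call an edge $(a,b)$ *early* if

$$|N(a)\cap N(P_b)|\le\delta\deg(a),$$

and let $X_b$ be the number of early edges at $b$.

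*Counting from $A$.* Fix the order and a vertex $a$. List its neighbors as $b_1,\dots,b_d$ so that the prefixes satisfy $P_{b_1}\subseteq\cdots\subseteq P_{b_d}$. None of $b_i,\dots,b_d$ has a neighbor in $P_{b_i}$, so $|N(a)\cap N(P_{b_i})|\le i-1$. Hence $(a,b_i)$ is early for all $i\le\lceil\delta d\rceil$. Summing over $a$ gives $\sum_bX_b\ge\delta|E|$ for every order.

*Counting from $B$.* Fix $b$. The neighbors of $\varphi(b)$ that do not vote for it are exactly those in $N(P_b)$. So $\varphi(b)\in W$ if and only if the edge $(\varphi(b),b)$ is early. Now condition on $P_b$. This determines which edges at $b$ are early. It also leaves $\varphi(b)$ uniform on $N(b)$, because exchanging two vertices of $N(b)$ in the order does not change $P_b$. Hence $\mathbf{Pr}[\varphi(b)\in W\mid P_b]=X_b/\deg(b)$.

Together, the two counts give

$$\mathbf E\Big[\sum_{b\in N(W)}\deg(b)\Big]\ \ge\ \sum_{b\in B}\deg(b)\,\mathbf{Pr}[\varphi(b)\in W]\ =\ \mathbf E\Big[\sum_{b\in B}X_b\Big]\ \ge\ \delta|E|.\qquad\square$$

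*Proof of Theorem 3.3.* It remains to bound the work and depth. Let $m_r$ be the number of edges at the start of round $r\ge1$, and let $z_r$ be the number of these that are incident to that round's $N(W)$. Both are 0 after termination.

The first pruning takes $O(|E|)$ work and $O(\log|E|)$ depth. Round $r$ starts without isolated vertices and uses a constant number of the operations in Section 2. No sorting is needed, since $\varphi(b)$ is a minimum. So the round takes $O(m_r)$ work and $O(\log|E|)$ depth.

The keys in a round are distinct with probability at least $1-\binom{|A|}{2}/|A|^2\ge\frac12$, and given this event the order is uniform. Lemma 3.4, applied conditionally on the earlier rounds, yields

$$\mathbf E[z_r]\ge\tfrac\delta2\,\mathbf E[m_r].$$

The edges counted by $z_r$ are deleted in round $r$, so $\sum_rz_r\le Z$. Thus $\mathbf E[\sum_rm_r]\le2\,\mathbf E[Z]/\delta$, which proves the work bound.

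Likewise $m_{r+1}\le m_r-z_r$, so

$$\mathbf{Pr}[m_{r+1}>0]\le\mathbf E[m_{r+1}]\le(1-\delta/2)^r|E|.$$

The expected number of rounds is therefore at most $\sum_{r\ge0}\min\{1,(1-\delta/2)^r|E|\}=O(\delta^{-1}\log|E|)$, which proves the depth bound. $\square$

The next two remarks are not used later.

*Remark (BPT's algorithm).* Lemma 3.4 also applies to Algorithm 3.1 of [BPT11] as written. That algorithm keeps a vertex $a$ of original degree $D(a)$ only while $\deg(a)\ge(1-\varepsilon)D(a)$, and accepts it given $(1-4\varepsilon)D(a)$ votes. For $\varepsilon<\frac14$, it therefore accepts every vertex with $(1-3\varepsilon)\deg(a)$ votes. Its orders are uniform, so each round removes at least a $3\varepsilon$ fraction of the edges in expectation.

*Remark (the constant is optimal).* Let $A=[k]$, and let $B$ consist of all $d$-subsets of $A$, where $d\ge2$, each adjacent to its members. The vertex in position $i$ receives $\binom{k-i}{d-1}$ of its $\binom{k-1}{d-1}$ possible votes. So $W$ is a prefix whose length $w$ satisfies $(1-w/k)^{d-1}\to1-\delta$ as $k\to\infty$. The fraction of edges incident to $N(W)$ is

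$$1-\binom{k-w}{d}\Big/\binom kd\ \longrightarrow\ 1-(1-\delta)^{d/(d-1)}.$$

This tends to $\delta$ as $d\to\infty$, so the factor $\delta$ in Lemma 3.4 cannot be increased.

## 4. LINEAR-WORK SET COVER

We now derive the set cover theorem. The universe is $\mathcal U=[n]$, each set is a nonempty array of elements, and $\mathcal F$ covers $\mathcal U$. We may assume that costs are positive, since sets of cost zero can be taken at the outset and their elements removed.

**Theorem 4.1** *Let $0<\varepsilon<\frac12$. There is a randomized CRCW PRAM algorithm for weighted set cover that always returns a cover of cost at most $(1+\varepsilon)H_n\cdot\mathsf{opt}$. It uses $O(M/\varepsilon)$ expected work and $O(\varepsilon^{-2}\log^3M)$ expected depth.*

The algorithm offers a price $p_t$ per element and raises it geometrically. The quota of a set is the number of elements it must cover to pay for itself. Geometric thresholds come from [BRS94], the estimate $\gamma$ from [RV98], and the lazy handling of buckets from [BPT11]. Using quotas removes the need to preprocess very cheap and very expensive sets.

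---

**Algorithm 4.1** $\texttt{SetCover}(\mathcal U,\mathcal F,c)$

i. Let $\eta=\varepsilon/3$, $\ \gamma=\max_{e\in\mathcal U}\min_{S\ni e}c(S)$, and $T=\lceil\log_{1+\eta}n\rceil$. Write $p_t=(1+\eta)^t\gamma/n$ and $q_t(S)=c(S)/p_t$.

ii. Bucket the sets by $t(S)$, the least $t\ge0$ with $|S|\ge q_t(S)$. Start with an empty list $L$.

iii. For $t=0,\dots,T$, run the following phase.

1. Append the sets with $t(S)=t$ to $L$.
2. Remove covered elements from the arrays of the sets in $L$, and drop sets whose arrays become empty.
3. Let $G_t$ be the set–element incidence graph of $L$. Compute $J_t=\texttt{Select}(G_t,q_t,\eta)$ and mark its elements as covered.

iv. Return $J_0\cup\cdots\cup J_T$.

---

In the analysis, $S$ always denotes an original set. Let $\mathcal U_t$ be the elements left uncovered by phases $0,\dots,t-1$, and let $n_t=|\mathcal U_t|$. For every $S\in\mathcal F$ and $0\le t\le T$,

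$$|S\cap\mathcal U_{t+1}|<c(S)/p_t.\tag{3}$$

If $t<t(S)$, this follows from the definition of $t(S)$. If $S$ has been dropped, the left side is 0. Otherwise $S$ is a vertex of $G_t$, and (3) is (2).

**Approximation Guarantees:** Every element lies in a set of cost at most $\gamma\le p_T$. By (3), such a set has no uncovered element after phase $T$. So the output is a cover.

We bound its cost by the usual greedy argument. First,

$$p_tn_t\le(1+\eta)\,\mathsf{opt}\qquad(0\le t\le T).$$

For $t=0$, this holds because $p_0n=\gamma\le\mathsf{opt}$. For $t\ge1$, summing (3) for phase $t-1$ over an optimal cover gives $n_t\le\mathsf{opt}/p_{t-1}$, which is the same inequality.

Next, summing (1) over $J_t$ gives $n_t-n_{t+1}\ge(1-\eta)\,c(J_t)/p_t$. Therefore

$$\sum_tc(J_t)\ \le\ \frac{1+\eta}{1-\eta}\,\mathsf{opt}\sum_{t:\,n_t>0}\frac{n_t-n_{t+1}}{n_t}\ \le\ (1+\varepsilon)H_n\cdot\mathsf{opt}.$$

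The last step uses $(n_t-n_{t+1})/n_t\le H_{n_t}-H_{n_{t+1}}$, with $H_0=0$, and $\frac{1+\eta}{1-\eta}\le1+3\eta$ for $\eta\le\frac13$.

**Implementation and Work and Depth Bounds:** Let $M_t$ be the number of edges of $G_t$. A set $S$ contributes nothing before phase $t(S)$ and at most $|S|$ edges in that phase. By (3), its contribution in phase $t(S)+1+i$, for $i\ge0$, is less than $q_{t(S)+i}(S)\le(1+\eta)^{-i}|S|$. Summing the geometric series gives

$$\sum_tM_t\le(2+1/\eta)M.\tag{4}$$

Steps 1 and 2 of phase $t$ use prefix sums on $M_{t-1}$ old entries, where $M_{-1}=0$, and on the newly appended sets.

To pack $G_t$, each edge $(S,e)$ writes its own index into cell $e$ of a reusable array of length $n$, and then reads that cell. Two edges read the same value in $[M_t]$ exactly when they have the same element. Sorting by this value (Fact 2.1) produces the adjacency arrays of the elements, in $O(M_t)$ expected work and $O(\log M)$ expected depth.

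Packing the whole instance in the same way lets us compute $\gamma$. One more integer sort forms the buckets, ignoring sets with $t(S)>T$ and padding with $T+1$ dummy records. Since $T+1=O(\varepsilon^{-1}\log n)$, inequality (4) shows that the expected work outside $\texttt{Select}$ is $O(M/\varepsilon)$.

Let $Z_t$ count the edges of $G_t$ at elements covered in phase $t$. Each element is newly covered in only one phase, so $\sum_tZ_t\le M$. Apply Theorem 3.3 to each phase, conditionally on the earlier ones. The calls to $\texttt{Select}$ then have total expected work

$$O\Big(\mathbf E\Big[\sum_t(M_t+Z_t/\eta)\Big]\Big)=O(M/\varepsilon).$$

Finally, each of the $T+1$ phases has expected depth $O(\varepsilon^{-1}\log^2M)$, and the setup has expected depth $O(\log(M+T))$. As $n\le M$, the total is $O(\varepsilon^{-2}\log^3M)$. This proves Theorem 4.1. $\square$

## 5. CONCLUSION

Counting early edges from both sides of the graph shows that a round of voting in uniformly random order removes at least a $\delta$ fraction of the edges in expectation. This yields the ranked MaNIS and weighted set cover theorems of [BPT11], with expected work linear in $1/\delta$ and $1/\varepsilon$, respectively. We have not revisited the further reductions in that paper, to max cover, min-sum set cover, asymmetric $k$-center, and facility location.

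## References

[BaRS19] Eric Balkanski, Aviad Rubinstein, and Yaron Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. In *STOC*, 2019. arXiv:1811.03093.

[BPT11] Guy E. Blelloch, Richard Peng, and Kanat Tangwongsan. Linear-work greedy parallel approximate set cover and variants. In *SPAA*, pages 23–32, 2011.

[BRS94] Bonnie Berger, John Rompel, and Peter W. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. *J. Comput. Syst. Sci.*, 49(3):454–477, 1994.

[Chv79] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4(3):233–235, 1979.

[DDLM24] Laxman Dhulipala, Michael Dinitz, Jakub Łącki, and Slobodan Mitrović. Parallel set cover and hypergraph matching via uniform random sampling. In *DISC*, 2024. arXiv:2408.13362.

[DL24] Laxman Dhulipala and George Z. Li. Fine-grained privacy guarantees for coverage problems. arXiv:2403.03337, 2024.

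[GJ26] Mohsen Ghaffari and Cheng Jiang. True work-efficiency in parallel derandomization. arXiv:2608.21987, 2026.

[JaJ92] Joseph JáJá. *An Introduction to Parallel Algorithms*. Addison-Wesley, 1992.

[Joh74] David S. Johnson. Approximation algorithms for combinatorial problems. *J. Comput. Syst. Sci.*, 9:256–278, 1974.

[MRSZ11] Yves Métivier, John Michael Robson, Nasser Saheb-Djahromi, and Akka Zemmari. An optimal bit complexity randomized distributed MIS algorithm. *Distributed Computing*, 23:331–340, 2011.

[RR89] Sanguthevar Rajasekaran and John H. Reif. Optimal and sublogarithmic time randomized parallel sorting algorithms. *SIAM J. Comput.*, 18(3):594–607, 1989.

[RV98] Sridhar Rajagopalan and Vijay V. Vazirani. Primal-dual RNC approximation algorithms for set cover and covering integer programs. *SIAM J. Comput.*, 28(2):525–540, 1998.
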